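# Can Noise Be Balanced Without Being Learned? When a Few Agreements Are Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Wang proposed inserting label noise until all classes, or all groups, have the same noise rate, guided by the agreements within triples of nearest neighbors. Their procedure needs many triples that share the same rates. We determine when a fixed number of triples can balance unknown rates exactly. With two classes, two peer triples are necessary and sufficient, and we find the order of the signal that $N$ peers can retain. As a result, three triples per neighborhood suffice to learn the Bayes classifier at the minimax rate, even if the noise rates vary arbitrarily between neighborhoods. Protected groups can be equalized exactly if and only if mixed triples connect them. With three or more classes, every exact rule destroys the label, and no fixed number of triples suffices for learning either: the smallest class-probability margin that $n$ triples per neighborhood can resolve is $\exp(-\Theta(n^2))$.

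## 1 Introduction

Unequal noise rates move a binary decision boundary, and equal ones do not. Liu and Wang [11] therefore add noise until the two rates $e_+$ and $e_-$ agree. Their algorithm, Noise+, steers by how often an instance and its two nearest neighbors carry the same noisy label, and never computes the rates. However, the flipping probability it searches for is $|e_+-e_-|/(1+|e_+-e_-|)$, so finding it amounts to estimating their gap. We ask whether balancing is possible where estimation is not. Three observations lead to the question and its answer.

**Observation I: Rates that keep changing cannot be estimated.** If every small neighborhood has its own rates, more data brings more unknowns. Voting does not remove the resulting bias. With $e_+=0.1$ and $e_-=0.3$, the majority of a triple already favors $+1$ when only 38% of the true labels are $+1$.

**Observation II: The inserted noise only has to be right on average.** Each instance can be flipped according to its own few peers. The randomness of those peers then becomes part of the label noise, and its average can be controlled exactly.

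**Observation III: An exact identity cannot tell which true class is which.** The assumption that labels are mostly correct is what gives the hidden classes their names. It is an inequality, whereas exact balance is a polynomial identity. The identity must therefore survive every renaming of the hidden classes.

Our contributions are the following.

- For two classes, we give an exact rule with the fewest possible peers, and a rule that retains the optimal order of signal for every number of peers (Theorems 2 and 3).
- We show that exact balancing followed by empirical risk minimization (ERM) is minimax optimal under instance-dependent noise, with no smoothness or margin assumption (Theorem 4).
- We characterize when groups can be equalized exactly (Theorem 5).
- For three or more classes, we show that exact balancing is impossible, and that $\Theta(\sqrt{\log(1/\epsilon)})$ triples per neighborhood are necessary and sufficient to learn at margin $\epsilon$ (Theorems 6 and 7).

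The proofs are in the Appendix.

### 1.1 Related work

The closest work is [11], whose guarantees use population agreement rates. Earlier, Ralaivola, Denis and Magnan [15] reduced unequal noise to uniform noise by adding noise and searching over candidate rates. Wang, Liu and Levy [18] correct fairness constraints using estimated rates.

With one label per instance, instance-dependent noise leaves an irreducible excess risk [5, 19]. Unknown class-dependent noise can also hide the Bayes classifier, as Bakshi and Maity [2] show using class permutations. Three labels identify the noise once their joint law is known [9], and Zhu, Song and Liu [20] estimate it from many neighbor triples. Our setting lies between these results: each law determines its parameters, but we see only a few draws from it. This is an incidental parameter problem in the sense of Neyman and Scott [14] and Bonhomme [3]. To our knowledge, it has not been resolved for label noise.

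Several tools are borrowed. Peer samples replace noise estimates in [10], and Kong [8] obtains exact guarantees from a constant number of tasks using products of determinants. Third moments are known to reveal class imbalance [6]. Bernoulli factories [7] simulate exact probabilities, but in general read an unbounded number of samples. The link between unbiased tests and separating polynomials is studied in [12]. We also use Wald's identities [17], the moment matrices of [1], and Newman's idea of geometrically spaced scales in rational approximation [13].

## 2 Preliminaries

There are $K$ classes. A parameter $\theta=(\pi,T)$ consists of class probabilities $\pi_k=\mathbb P(Y=k)$ and a transition matrix $T(k,j)=\mathbb P(\tilde Y=j\mid Y=k)$. It is *admissible* if every $\pi_k>0$ and every $T(k,k)>1/2$. Then $T$ is strictly diagonally dominant, hence invertible.

Under 2-NN clusterability [11, 20], an instance and its two nearest neighbors share a true label. Accordingly, a *cluster* has a hidden label $Y\sim\pi$ and three noisy labels drawn independently from row $Y$ of $T$. We write $p_\theta$ for the law of the three labels. Different clusters are independent. Three annotations of one item fit the same model.

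**Balancing problem.** A *rule with $N$ peers* sees the noisy labels of an instance's own cluster and of $N$ other clusters, and outputs a possibly random label $\hat Y$. It does not know $\theta$. Let
$$S_\theta(k,j)=\mathbb P(\hat Y=j\mid Y=k),$$
where the probability includes the draw of the peers. The rule is *exact* if the diagonal entries of $S_\theta$ are equal for every admissible $\theta$. It is *trivial* if $\hat Y$ is always independent of $Y$. Giving disjoint peers to different instances produces an independent sample with transition matrix $S_\theta$.

**Learning problem.** Each point $x$ of an infinite feature space represents a neighborhood with its own unknown admissible parameter $\theta(x)$. We observe $L$ independent draws of $x$, each with $n$ clusters drawn from $\theta(x)$. The Bayes classifier $h^*(x)\in\arg\max_k\pi_k(x)$ belongs to a known class $\mathcal H$. The excess risk of $h$ is $\mathbb E[\pi_{h^*(x)}(x)-\pi_{h(x)}(x)]$.

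**Notations.** For $K=2$ the labels are $\pm1$, and we set
$$\lambda=1-e_+-e_-,\qquad b=e_--e_+,\qquad v=\pi_+\pi_-\lambda^2 .$$
Then $\mathbb E[\tilde Y\mid Y]=\lambda Y+b$. An exact rule satisfies $\mathbb E[\hat Y\mid Y]=\hat\lambda Y$ for some *signal* $\hat\lambda$, and both of its noise rates equal $(1-\hat\lambda)/2$. The $K\times K$ matrix with all entries $1/K$ is denoted $J$.

Polynomials in $\theta$ are considered on the whole affine space where $\pi$ and the rows of $T$ sum to one. A polynomial identity that holds on an open subset holds on that entire space.

**Lemma 1.**

1. The means of statistics of $n$ clusters are exactly the polynomials of degree at most $n$ in $p_\theta$. They have degree at most $n$ in $\pi$ and total degree at most $4n$ in $\theta$.
2. These means are unchanged by *renaming*, that is, by applying one permutation to the entries of $\pi$ and the rows of $T$.
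3. Given a box $\mathcal A$ with nonempty interior and a bounded set $\mathcal B$, there is $C\ge1$ such that $\sup_{\mathcal B}|f|\le C^{\deg f}\sup_{\mathcal A}|f|$ for every polynomial $f$.

## 3 Two peers balance two classes exactly

Let $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$ be the labels of two peer clusters. For $y=\pm1$, define
$$\xi(y)=\tfrac18\,(y-A_3)(A_1-B_1)(A_2-B_2)\in\{-1,0,1\}.\tag{1}$$
Given the instance's noisy label $\tilde Y$, output $\xi(\tilde Y)$ if it is nonzero, and a fair coin otherwise.

**Theorem 2.** This rule is exact, with signal $\hat\lambda=\pi_+\pi_-\lambda^3$. Every exact rule with fewer than two peers is trivial. If clusters have only two labels, every exact rule is trivial, whatever the number of peers.

The last two factors of (1) have mean zero unless the peers have opposite true labels. Given opposite labels, $A$ is equally likely to come from either class, whatever $\pi$ is. On that event $A_3$ has mean $b$, which is the bias we need to subtract.

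### 3.1 How much noise must be inserted?

If the rates were known, we could replace $\tilde Y$ by a label with mean $a(\tilde Y-b)$ for any $0\le a\le1/(1+|b|)$. The best signal obtainable by flipping is therefore
$$\lambda^*=\frac{\lambda}{1+|b|},$$
which is the target of Noise+. To approach it, we must amplify (1) without introducing bias. A stopped random walk does this. Let $M=\lfloor N/2\rfloor$ and $R=\lfloor\sqrt M\rfloor$.

- **Step 1.** Form $M$ disjoint pairs of peers and compute $\xi_1,\dots,\xi_M$ from (1). Put $Z_t(y)=\sum_{i\le t}\xi_i(y)$.
- **Step 2.** Let $\tau$ be the first time at which $\max_y|Z_t(y)|=R$, or $M$ if there is none.
- **Step 3.** Output a label with mean $Z_\tau(\tilde Y)/R$.

**Theorem 3.** For every $N\ge2$ this rule is exact, and
$$\hat\lambda\ \ge\ \lambda^*\max\Big\{\tfrac19\min(1,Rv),\ 1-\frac2{\sqrt{Rv}}\Big\}.$$
Conversely, for every $e_0>0$ there is $C$ such that every exact rule with $N$ peers has $|\hat\lambda|\le C\lambda\min(1,\sqrt N\,v)$ whenever $e_+,e_-\ge e_0$.

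Since $R\ge\sqrt N/3$, the optimal signal has order $\lambda\min(1,\sqrt N\,v)$ for noise rates bounded away from zero. One rule attains it without tuning, and its signal tends to $\lambda^*$ as $N$ grows.

### 3.2 When is balancing the best way to learn?

Now let the parameters depend on $x$, with $n=3$. In each neighborhood, relabel one instance by the rule of Theorem 2, using the other two clusters as peers. Then minimize the empirical 0-1 loss over $\mathcal H$.

**Theorem 4.** Let $\mathcal H$ have VC dimension $d\ge1$. Suppose that $\pi_+(x)\pi_-(x)\ge\omega$ and $\lambda(x)\ge\gamma$ for all $x$. The expected excess risk of this learner is at most
$$\frac{C}{\omega\gamma^3}\sqrt{\frac dL},$$
with $C$ universal. If $\omega\le1/5$ and $\gamma\le1/2$, every learner has expected excess risk at least $\frac1{70}\min\{1,\gamma^{-3}\sqrt{d/L}\}$ on some such problem.

The rule replaces nine noisy labels by one label that is wrong at least $3/8$ of the time. Yet for fixed $\omega$, no learner that keeps all nine improves the worst-case risk by more than a constant factor.

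## 4 Equalizing groups requires neighbors across groups

Liu and Wang also balance noise between protected groups. When the groups have the same class probabilities, this lets equalized odds be enforced directly on the new labels.

Suppose there are at least two groups, and group $z$ has an unknown admissible matrix $T_z$. The *type* of a cluster lists the groups of its three members. The members share a true label, and each is labeled through its own group's matrix. Every type has its own unknown positive class probabilities.

Fix a set of available types. A rule sees an instance's group and noisy label, together with a fixed number of peers of each available type. It *equalizes* the groups if, for all parameters and each class, the new noise rate of that class is the same in every group. Join two groups by an edge if they occur together in an available type.

**Theorem 5.** Let $K\ge2$. If this graph is disconnected, every equalizing rule is trivial in every group. If it is connected, some rule gives all groups the same transition matrix $(1-\alpha)J+\alpha T_1$, where $\alpha>0$ depends on the parameters. For $K=2$ and a connected graph, some rule gives every class in every group the same noise rate, below $1/2$.

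The group procedure of [11] compares agreements computed within each group, so its graph has no edges. No fixed-sample modification using only those triples can be both exact and informative. This remains true when the noise within each group is symmetric, as assumed there.

## 5 Three classes cannot be balanced exactly

Swapping the rows of a balanced $2\times2$ transition matrix leaves it balanced. For $K\ge3$, only $J$ stays balanced under all row permutations.

To quantify this, fix $0<c<1/K$, and let $\Theta$ be the set of parameters with $\pi_k\ge c$ and $T(k,k)\ge\frac12+c$ for all $k$. Constants in this section depend on $K$ and $c$. For a given rule, define
$$\operatorname{gap}(\theta)=\max_{k,l}|S_\theta(k,k)-S_\theta(l,l)|,\qquad \operatorname{dep}(\theta)=\max_{i,i',k}|S_\theta(i,k)-S_\theta(i',k)|.$$
The first measures imbalance. The second measures how much $\hat Y$ depends on $Y$.

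**Theorem 6.** Let $K\ge3$. Every rule with $N$ peers satisfies
$$\max_\Theta\operatorname{dep}\ \le\ C^{N+1}\max_\Theta\operatorname{gap}.$$
In particular, every exact rule is trivial. For all large $N$, some rule has $\operatorname{dep}>0$ and $\operatorname{gap}\le e^{-N/C}\operatorname{dep}$ throughout $\Theta$.

### 5.1 When can the Bayes classifier still be learned?

A learner need not balance the noise, so Theorem 6 does not settle learnability. Let $\Theta_k^\epsilon$ consist of the parameters in $\Theta$ with $\pi_k\ge\pi_l+\epsilon$ for all $l\ne k$.

We say that $n$ clusters *resolve margin* $\epsilon>0$ if, for every finite $\mathcal H$, some learner's expected disagreement with $h^*$ tends to zero as $L\to\infty$. The convergence must be uniform over all problems with $\theta(x)\in\Theta^\epsilon_{h^*(x)}$ for every $x$. Let $\epsilon_n$ be the infimum of the resolved margins.

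**Theorem 7.** For $K=2$, we have $\epsilon_n=0$ if and only if $n\ge3$. For $K\ge3$ and every $n\ge1$,
$$e^{-Cn^2}\ \le\ \epsilon_n\ \le\ Ce^{-n^2/C}.$$

Thus margin $\epsilon$ takes $\Theta(\sqrt{\log(1/\epsilon)})$ clusters per neighborhood. Estimating each $\pi(x)$ to accuracy $\epsilon$ would take order $\epsilon^{-2}$, even from clean labels.

The lower bound already holds when $\mathcal H$ consists of two constant classifiers. It also holds, with a different $C$, when every $T(x)$ lies in any prescribed nonempty open set of matrices allowed by $\Theta$, however close to the identity. With $m$ labels per cluster it becomes $e^{-Cmn^2}$.

The obstruction is a conflict of parity. A statistic that tells whether class 1 or class 2 leads must change sign when these two classes tie for first place. It must keep its sign when two trailing classes tie. Renaming moves the second tie onto the same hyperplane as the first, so the mean must behave like both an odd and an even power there. A polynomial can sustain this conflict over about $n$ scales, each spanning a factor $e^{\Theta(n)}$.

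## 6 Concluding Remarks

With two classes, increasing-to-balancing can dispense with estimation entirely, and it learns at the minimax rate from three triples per neighborhood. Its extensions depend on symmetry. Mixed triples tie together the class names of different groups, which makes equalization possible. No finite number of triples removes the obstruction among three classes.

Our exactness averages over the peers, so a shared peer sample would not give independent balanced labels. The learning model treats parameters as constant within a neighborhood. The constructions in Theorems 5–7 may retain very little signal, and we have not optimized the number of neighborhoods in Theorem 7. We report no experiments.

## Appendix A: Omitted Proofs

### A.1 Proof for Lemma 1

A mean is a linear combination of products $p_\theta(a_1)\cdots p_\theta(a_n)$. Conversely, a monomial of degree $j\le n$ is the probability of prescribed outcomes for the first $j$ clusters. The degree bounds and part 2 follow from $p_\theta=\sum_k\pi_kT(k,\cdot)^{\otimes3}$.

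For part 3, restrict $f$ to a line through the center of $\mathcal A$. Then apply Chebyshev's growth bound $|f(t)|\le(2|t|)^{\deg f}\sup_{[-1,1]}|f|$, valid for $|t|\ge1$. ∎

### A.2 Proof for Theorem 2

Given the peers' true labels $Y_A,Y_B$, the three factors in (1) are independent. Their means are $y-\lambda Y_A-b$, $\lambda(Y_A-Y_B)$ and $\lambda(Y_A-Y_B)$. Only the two cases with $Y_A\ne Y_B$ contribute, each with probability $\pi_+\pi_-$. Hence
$$\mathbb E\,\xi(y)=v(y-b).\tag{2}$$
It follows that $\mathbb E[\hat Y\mid Y]=v\lambda Y$.

Now take any exact rule. Let $q_t$ be the law of a cluster whose labels are independent with mean $t$. Let $G_p(t)$ be the mean output when the instance's cluster has law $q_t$ and the peers have law $p$. This is a polynomial in $t$ and $p$. With $\mu_\pm=b\pm\lambda$, exactness says
$$G_{p_\theta}(\mu_+)+G_{p_\theta}(\mu_-)=0.\tag{3}$$
This identity extends to all real $\pi_+,\mu_+,\mu_-$. Setting $\pi_+=0$ gives $G_{q_u}(t)+G_{q_u}(u)=0$ for all $t,u$. Taking $t=u$ first, we conclude that
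$$G_{q_u}\equiv0\quad\text{for every }u.\tag{4}$$
With at most one peer, $G_p$ is affine in $p$. Since $p_\theta$ is a mixture of laws $q_u$, we get $G_{p_\theta}\equiv0$.

With two labels per cluster, $p_\theta$ depends only on the mean $u$ and variance $\kappa_2>0$ of $\mu_Y$. For every $t\neq0$, the choice
$$\mu_+=u+t,\qquad\mu_-=u-\kappa_2/t,\qquad\pi_+=\kappa_2/(t^2+\kappa_2)$$
gives the same $p_\theta$. Letting $t\to\infty$ in (3) shows that the polynomial $G_{p_\theta}$ is constant. By (3) it is zero. ∎

### A.3 Proof for Theorem 3

**Exactness.** The stopping time is bounded. Wald's identity and (2) give $\mathbb EZ_\tau(y)=v(y-b)\,\mathbb E\tau$ for both values of $y$. So the rule is exact, with $\hat\lambda=v\lambda\,\mathbb E\tau/R$.

Put $\beta=v(1+|b|)$ and $f=\hat\lambda/\lambda^*=\beta\,\mathbb E\tau/R$. Since $|Z_\tau(y)|\le R$, we have $f\le1$.

**Retained signal.** At most one of $\xi(+1),\xi(-1)$ is nonzero, so each step of the planar walk $Z_t$ has norm at most one. Wald's second identity gives $\mathbb E\|Z_\tau-\tau\,\mathbb E\xi\|_2^2\le\mathbb E\tau$. If $P$ is the probability that the walk reaches the boundary by time $M$, then
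$$RP\le\mathbb E\|Z_\tau\|_\infty\le\beta\,\mathbb E\tau+\sqrt{\mathbb E\tau},\qquad(1-P)R^2\le(1-P)M\le\mathbb E\tau .$$
With $s=\beta R\ge Rv$, these combine to give
$$1\le f+\sqrt{f/s}+f/s.$$
One of the three terms is at least $1/3$, so $f\ge\min(1,s)/9$. If $s\ge1$, then $f\le1$ also gives $f\ge1-2/\sqrt s$. For $s<1$ that bound is vacuous.

**Upper bound.** Let $u=\mathbb E\tilde Y$. The second and third central moments of $\mu_Y$ are
$$\kappa_2=4v,\qquad\kappa_3=-8v\lambda(\pi_+-\pi_-).$$
For a triple $a$, put $z_i=(a_i-u)/(1-u^2)$. Expanding $\mathbb E\prod_i(1+(\mu_Y-u)z_i)$ gives
$$\frac{p_\theta(a)}{q_u(a)}=1+\kappa_2\sum_{i<j}z_iz_j+\kappa_3z_1z_2z_3.\tag{5}$$
Since $1-u^2\ge2e_0$, it follows that
$$\chi^2(p_\theta\|q_u)=\frac{3\kappa_2^2}{(1-u^2)^2}+\frac{\kappa_3^2}{(1-u^2)^3}\le C'v^2.$$
For any exact rule, (4) and Pinsker's inequality now give $\sup_{[-1,1]}|G_{p_\theta}|\le\min(1,\sqrt{2C'N}\,v)$. By Markov's inequality for cubic polynomials, the derivative on $[-1,1]$ is at most nine times this supremum in absolute value. Finally, $2\hat\lambda=G_{p_\theta}(\mu_+)-G_{p_\theta}(\mu_-)$ and $\mu_+-\mu_-=2\lambda$. ∎

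### A.4 Proof for Theorem 4

The relabeled pairs $(x,\hat Y)$ are i.i.d., with $\mathbb E[\hat Y\mid x]=\pi_+\pi_-\lambda^3(\pi_+-\pi_-)$. Therefore
$$\mathbb P(h\ne\hat Y)-\mathbb P(h^*\ne\hat Y)=\mathbb E\big[\pi_+\pi_-\lambda^3\,|\pi_+-\pi_-|\,\mathbf 1\{h\ne h^*\}\big].$$
The right side is at least $\omega\gamma^3$ times the clean excess risk. For ERM, the VC inequality [4] bounds the expectation of the left side by $C\sqrt{d/L}$.

For the lower bound, let $x$ be uniform on $d$ shattered points, and put $\epsilon=\frac1{10}\min\{1,\gamma^{-3}\sqrt{d/L}\}$. At each point choose a sign $\sigma$ and set
$$\pi_+=\frac{1+\sigma\epsilon}2,\qquad\lambda=\gamma,\qquad b=-\sigma\epsilon\gamma.$$
These parameters satisfy the hypotheses. They have $u=0$, $\kappa_2=(1-\epsilon^2)\gamma^2$ and $\kappa_3=-2\sigma\epsilon(1-\epsilon^2)\gamma^3$.

By (5), every triple has probability at least $1/16$, and changing $\sigma$ changes that probability by $|\kappa_3|/4$. The two cluster laws thus have $\chi^2$-divergence at most $8\kappa_3^2\le32\epsilon^2\gamma^6$. Changing one sign gives training sets with Kullback–Leibler divergence at most $96(L/d)\epsilon^2\gamma^6\le0.96$, hence total variation distance below $0.7$.

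Averaging over the signs, as in Assouad's lemma [16], each point is misclassified with probability at least $(1-0.7)/2$. Each mistake costs $\epsilon/d$, so the expected excess risk is at least $0.15\,\epsilon$. ∎

### A.5 Proof for Theorem 5

Write $S_z$ for the new transition matrix of group $z$.

**Disconnected graph.** Take any group $z$ and a group $z'$ in another component. The equation $S_z(k,k)=S_{z'}(k,k)$ is a polynomial identity in the parameters. Rename the true classes in all matrices and types of $z$'s component, and nowhere else. The law of the peers is unchanged, the rows of $S_z$ are permuted, and $S_{z'}$ is unchanged. Hence $S_z(i,k)=S_{z'}(k,k)$ for all $i,k$, so the rows of $S_z$ coincide.

For symmetric binary noise, renaming is the substitution $e_z\mapsto1-e_z$. It stays within the symmetric family, so the same argument applies.

**Connected graph.** Suppose a type has members from groups $z$, $z'$ and $z''$, where $z''$ may equal $z$ or $z'$. Let $\Pi$ be its diagonal matrix of class probabilities. The joint laws of the third label with each of the first two are
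$$P=T_{z''}^\top\Pi T_z,\qquad P'=T_{z''}^\top\Pi T_{z'}.$$
Thus $T_z^{-1}T_{z'}=P^{-1}P'$. Choose a spanning tree directed towards group 1, and let $\Delta>0$ be the product of $\det(P)^2$ over its edges. Multiplying along paths shows that each $\Delta T_z^{-1}T_1$ is polynomial in the cluster laws.

Let $Q$ be any stochastic matrix that is polynomial in these laws. As in Lemma 1, the matrix $\Delta T_z^{-1}T_1Q$ has a bounded unbiased estimator $\hat H_z$ from finitely many peers. The rows of $\hat H_z(I-J)$ sum to zero. So for a small fixed $a>0$, every matrix $J+a\hat H_z(I-J)$ is stochastic. Relabel group $z$ through this matrix. Then
$$S_z=J+a\Delta\,(T_1Q-J)\qquad\text{for every }z.$$
Taking $Q=I$ proves the first claim.

For $K=2$, compute (1) from two peers of a type containing group 1, with that member listed third. The calculation of (2) gives $\mathbb E\xi(y)=v'(y-b_1)$, where $v'>0$ and $b_1$ is the bias of group 1. Take $Q(y,\hat y)=(1+\hat y\,\mathbb E\xi(y))/2$. Then $T_1Q$ is balanced with positive signal, and so is $S_z$. ∎

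### A.6 Proof for Theorem 6

**Lower bound.** Each $S_\theta(k,k)-S_\theta(l,l)$ is a polynomial of degree at most $4(N+1)$. By Lemma 1, its absolute value on all renamings of $\Theta$ is at most $E=C_0^{N+1}\max_\Theta\operatorname{gap}$. Renaming permutes the rows of $S_\theta$. Therefore, on $\Theta$,
$$|S_\theta(i,k)-S_\theta(j,l)|\le E\qquad\text{whenever }i\ne j\text{ and }k\ne l.$$
Given $i,i',k$, choose $j\notin\{i,i'\}$ and $l\ne k$. The triangle inequality gives $|S_\theta(i,k)-S_\theta(i',k)|\le2E$.

**Construction.** Put $\Pi=\operatorname{diag}(\pi)$. The law of two labels of a cluster is $P=T^\top\Pi T$. Their joint law with the event that the third label equals $k$ is $P_k=T^\top\Pi\operatorname{diag}(T(\cdot,k))T$. Both matrices are linear in $p_\theta$. Define
$$D=\det P=\det(T)^2\prod_k\pi_k,\qquad B_k=P^{-1}P_k=T^{-1}\operatorname{diag}(T(\cdot,k))\,T.\tag{6}$$
On $\Theta$ we have $D\ge D_0$ for a constant $D_0>0$.

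For an integer $\ell\ge1$, let $g(t)=\mathbb P(\operatorname{Bin}(\ell,t)>\ell/2)$ and $\delta=e^{-c^2\ell}$. Hoeffding's inequality gives, on $\Theta$,
$$|g(T(i,k))-\mathbf 1\{i=k\}|\le\delta^2.\tag{7}$$
The matrix $D^\ell g(B_k)$ is polynomial in $p_\theta$, of degree at most $K\ell$.

Let $H$ have columns $g(B_k)\mathbf 1$. Since $T\mathbf 1=\mathbf 1$, we have $(TH)(i,k)=g(T(i,k))$. Take $\ell=\lfloor N/K\rfloor$, estimate $D^\ell H$ without bias, and relabel as in A.5. This gives
$$S_\theta=J+\alpha\,TH(I-J),\qquad\alpha=aD^\ell>0.$$
By (7), each entry of $TH(I-J)$ is within $2\delta^2$ of the corresponding entry of $I-J$. Hence $\operatorname{gap}\le4\alpha\delta^2$ and $\operatorname{dep}\ge\alpha(1-4\delta^2)$. ∎

### A.7 Proof for Theorem 7

**Step 1: Learning requires a separating polynomial.** For small $\epsilon$ and $k=1,2$, let $\mathcal P_k$ be the convex hull of $\{p_\theta^{\otimes n}:\theta\in\Theta_k^\epsilon\}$. These sets are compact and nonempty.

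Suppose they intersect. Then there are finitely supported distributions $\nu_k$ on $\Theta_k^\epsilon$ that induce the same law on $n$ clusters. Let $\mathcal H$ consist of the constants 1 and 2, and let $x$ be uniform on $L^3$ points. In world $k$, assign each point an independent parameter from $\nu_k$, so that $h^*\equiv k$.

With probability at least $1/2$, no point is sampled twice. On this event the training set has the same law in both worlds. Since $\mathbb P_x(h\ne1)+\mathbb P_x(h\ne2)\ge1$ for every $h$, any learner has expected disagreement at least $1/4$ for some assignment. This holds for every $L$.

Consequently, if margin $\epsilon$ is resolved, the two hulls are disjoint. Strict separation gives a statistic whose mean $F$ satisfies
$$F>0\ \text{ on }\Theta_1^\epsilon,\qquad F<0\ \text{ on }\Theta_2^\epsilon.\tag{8}$$

**Step 2: Two classes.** At margin $\epsilon$, the excess risk is at least $\epsilon$ times the disagreement with $h^*$. So Theorem 4 gives $\epsilon_n=0$ for $n\ge3$.

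Suppose that $n\le2$ and $\epsilon_n=0$. The means of statistics form a finite-dimensional space. Normalize the polynomials in (8) and take a limit along a sequence $\epsilon\to0$. We obtain a nonzero mean $F$ with $(\pi_1-\pi_2)F\ge0$ on $\Theta$.

It vanishes at $\pi_1=1/2$ for an open set of matrices $T$, hence for all $T$. Taking equal rows shows that it vanishes whenever $p_\theta$ is a law $q_u$. It therefore vanishes at $\pi_1=0$ and $\pi_1=1$ as well. Its degree in $\pi_1$ is at most two, so $F=0$, a contradiction.

**Step 3: Lower bound for $K\ge3$.** Use coordinates $s=\pi_1-\pi_2$ and $t$, where $t$ lists $\pi_3,\dots,\pi_K$ and the free entries of $T$. Fix a matrix $T^\circ$ in the interior of the allowed set. Choose two small closed boxes of values of $t$ and a small $s_0>0$, keeping $\pi$ near uniform.

- The box $\mathcal A$ is centered where $T=T^\circ$ and, at $s=0$, classes 1 and 2 are strictly more likely than all others.
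- The box $\mathcal B$ is centered where $T$ is $T^\circ$ with rows 1 and 3 exchanged and, at $s=0$, class 3 is strictly the most likely.

For $\epsilon\le s\le s_0$ and $t\in\mathcal A$, we have $(s,t)\in\Theta_1^\epsilon$ and $(-s,t)\in\Theta_2^\epsilon$. For $t\in\mathcal B$, exchanging the names of classes 1 and 3 puts both $(\pm s,t)$ in $\Theta_1^\epsilon$. By (8) and Lemma 1,
$$F(s,t)F(-s,t)<0\ \text{ on }\mathcal A,\qquad F(s,t)F(-s,t)>0\ \text{ on }\mathcal B.\tag{9}$$

Write $F=\sum_{j=0}^nF_j(t)s^j$ and $a_j=\max_{\mathcal A\cup\mathcal B}|F_j|$. By Lemma 1, each of the two boxes contains a point with $|F_j|\ge a_j/\Lambda$, where $\Lambda=C_0^{4n}\ge1$. Put $\Gamma=4\Lambda$, and suppose that $\epsilon\le s_0\Gamma^{-2(n+1)}$.

As a function of $\log s$, the quantity $\max_j\log(a_js^j)$ is convex and piecewise linear, with at most $n$ breakpoints. So there is an interval $[s/\Gamma,s\Gamma]\subset[\epsilon,s_0]$ on which a single index $j$ attains the maximum. Comparing terms at its endpoints gives $a_is^i\le\Gamma^{-|i-j|}a_js^j$. Hence
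$$\sum_{i\ne j}a_is^i\le\frac2{\Gamma-1}\,a_js^j<\frac{a_js^j}\Lambda.$$
At a point of either box with $|F_j(t)|\ge a_j/\Lambda$, the $j$-th term determines the signs of both $F(s,t)$ and $F(-s,t)$. Their product then has sign $(-1)^j$ in both boxes, contradicting (9). Thus $\epsilon_n\ge s_0\Gamma^{-2(n+1)}\ge e^{-Cn^2}$.

Only a neighborhood of $T^\circ$ was used. With $m$ labels per cluster, the degree bound $4n$ becomes $(m+1)n$. This proves the two extensions stated after the theorem.

**Step 4: Upper bound for $K\ge3$.** Keep $P,D,B_k,g,\delta$ from A.6, with $\ell$ to be chosen. Let $w_k=\operatorname{tr}B_k$, so that $w=T^\top\mathbf 1$. Then $y=P^{-1}w$ satisfies $Ty=\Pi^{-1}\mathbf 1$. Therefore
$$X=D^3\sum_ky_kB_k=T^{-1}(D^3\Pi^{-1})\,T.$$
The factor $D^3$ clears all denominators, so $X$ is polynomial in $p_\theta$, of degree depending only on $K$.

The matrix $\Xi=I\otimes X-X\otimes I$ is diagonalized by $T\otimes T$. Its eigenvalues are
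$$s_{ij}=\frac{D^3}{\pi_j}-\frac{D^3}{\pi_i}=\frac{D^3(\pi_i-\pi_j)}{\pi_i\pi_j}.$$
They lie in $[-1,1]$ because $D\le\min_k\pi_k$.

Define the odd rational function
$$r(s)=\sum_{a=0}^{\ell}\frac{2\delta^as}{s^2+\delta^{2a}},\qquad\text{with denominator }\ \rho(s)=\prod_{a=0}^{\ell}(s^2+\delta^{2a}).$$
We have $|r|\le\ell+1$ on the real line. If $\delta^\ell\le s\le1$, all summands are positive and some $a$ has $s/\delta^a\in[\delta,1]$. That summand is at least $\delta$, so $r(s)\ge\delta$.

By simultaneous diagonalization,
$$\Phi_{kl}:=\operatorname{tr}\big[(g(B_k)\otimes g(B_l))\,r(\Xi)\big]=\sum_{i,j}g(T(i,k))\,g(T(j,l))\,r(s_{ij}).$$
In particular $\Phi_{lk}=-\Phi_{kl}$. Put $\epsilon=D_0^{-3}\delta^\ell=D_0^{-3}e^{-c^2\ell^2}$. On $\Theta_k^\epsilon$ we have $s_{kl}\ge\delta^\ell$ for every $l\ne k$. By (7),
$$\Phi_{kl}\ge(1-\delta^2)^2\delta-K^2(\ell+1)\delta^2>0$$
once $\ell$ exceeds a constant.

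Now clear the denominators:
$$F_{kl}=D^{2\ell}\,\det\rho(\Xi)\,\Phi_{kl}.$$
The multiplier is positive, since $\det\rho(\Xi)=\prod_{i,j}\rho(s_{ij})$. By the adjugate formula, $F_{kl}$ is polynomial in $p_\theta$ of degree at most $C_1\ell$, where $C_1$ depends only on $K$.

Take $\ell=\lfloor n/C_1\rfloor$. Lemma 1 gives bounded statistics $\psi_{kl}$ of $n$ clusters with means $F_{kl}$. After antisymmetrizing, $\psi_{lk}=-\psi_{kl}$. By compactness there is $\kappa>0$ with $F_{kl}\ge\kappa$ on $\Theta_k^\epsilon$ for all $l\ne k$.

For $h,h'\in\mathcal H$, let $W(h,h')$ be the sample average of $\psi_{h(x),h'(x)}$. Output an $\hat h$ maximizing $\min_{h'}W(h,h')$. Let $\zeta$ be the largest deviation of any $W(h,h')$ from its mean. Since $\mathcal H$ is finite and the statistics are bounded, $\mathbb E\zeta\to0$ uniformly over the problems.

For every $h$ we have $\mathbb EW(h^*,h)\ge\kappa\,\mathbb P_x(h\ne h^*)\ge0$. So $h^*$ scores at least $-\zeta$, and therefore $W(\hat h,h^*)\ge-\zeta$. Antisymmetry now gives $\kappa\,\mathbb P_x(\hat h\ne h^*)\le2\zeta$.

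Thus $n$ clusters resolve the margin $D_0^{-3}e^{-c^2\lfloor n/C_1\rfloor^2}$ for all large $n$. Enlarging $C$ covers the remaining values of $n$. ∎
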